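# Minimizing Homogeneous Polynomials over the Integer Points of Unbounded Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Pia, Hildebrand, Weismantel and Zemmer showed that a binary form of fixed degree can be minimized in polynomial time over the integer points of a bounded polyhedron. They also showed that quartic forms on unbounded polyhedra can have only exponentially long minimizers. We strengthen both statements.

We give a polynomial-time algorithm for all rational polyhedra in the plane, with the degree part of the densely encoded input. It applies to every form that is not a positive multiple of an even power of an irreducible nonlinear form, and hence to all forms of odd degree. For every degree divisible by four, we prove that the optimal value is NP-hard to approximate within an exponential factor, even on a fixed quadrant. In degree four the threshold problem is NP-complete. In the remaining degrees 6, 10, 14, … we obtain polynomial time only under an abc hypothesis. Our reduction also proves NP-hardness for cubic forms in three variables.

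## 1. Polynomial IP

We study

$$\min\{f(z): z\in P\cap\mathbb Z^n\},\tag{1}$$

where $P$ is a rational polyhedron given by inequalities and $f\neq0$ is a *form*, that is, a homogeneous polynomial with integer coefficients, of degree $d\ge1$.

- **Input.** The inequalities and all coefficients of $f$, including zero coefficients, are written in binary. The dimension $n$ is fixed. The degree is fixed only where we say so.
- **Output.** To *solve* (1) is to report infeasibility, to report unboundedness, or to return an optimal point in binary.
- **Notation.** A number is *short* if its encoding length is polynomial in the input size. We write $H$ for the maximum of 2 and the absolute values of the coefficients of $f$, and $\|\cdot\|$ for the maximum norm.

The starting point is the main theorem of Del Pia, Hildebrand, Weismantel and Zemmer [10]. For $n=2$ it says:

1. arbitrary cubic polynomials can be minimized in polynomial time;
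2. forms of fixed degree can be minimized in polynomial time if $P$ is bounded;
3. for quartic forms and unbounded $P$, every minimizer may have exponential length.

Statement 3 concerns the length of the output. It does not say whether the optimal value is hard to compute, or which forms and degrees cause the difficulty.

### Other complexity results

**Negative.** Minimizing an inhomogeneous quartic in the plane is NP-hard [9, 17]. By homogenization, (1) is NP-hard for $n\ge3$ and $d\ge4$ [10]. Wei [20] recently proved NP-hardness for cubic polynomials in three variables; his objective is a norm form composed with an affine map. Ari, Del Pia and Hildebrand [3] proved NP-completeness and exponential inapproximability for cubic polynomials in three variables.

**Positive.** Quadratic polynomials can be minimized in polynomial time in every fixed dimension, by independent work of Wei and of Ari and Hildebrand. The latter authors also treat cubics over polytopes; see [4] and the accounts in [3, 20]. In dimension three, cubic Pell forms are the only obstruction to short minimizers of cubics [3]. Solvability of binary quadratic Diophantine equations is in NP [13].

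These recent results extend statement 1. We are not aware of later progress on statements 2 and 3, which are the subject of this paper.

## 2. Main Results

**Definition.** An instance of (1) with $n=2$ is *exceptional* if $f=c\,g^m$, where

- $c>0$ and $m$ is even,
- $g$ is a primitive integer form of degree at least two, irreducible over $\mathbb Q$, and
- $g$ vanishes at a nonzero point of the recession cone $\operatorname{rec}(P)$.

This can be recognized in polynomial time by factoring $f$ and locating real roots.

**Theorem 1 (Binary forms).** *Let $n=2$.*

1. *Non-exceptional instances of (1) can be solved in polynomial time, with $d$ part of the input. This includes all instances with $d$ odd, with $d=2$, or with $P$ bounded.*
2. *There is a constant $\gamma>0$ such that, for every fixed $d$ divisible by 4, it is NP-hard to approximate the optimal value within a factor $H^\gamma$. This holds for $P=[1,\infty)^2$ and $f=q^{d/2}$, with $q$ a quadratic form and with positive optimal value. For $d=4$ and arbitrary $P$, deciding whether some feasible point has value at most a given integer is NP-complete.*
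3. *Fix $d\ge6$ with $d\equiv2\pmod 4$. Then (1) can be solved in time polynomial in the input size and $H$. It can be solved in polynomial time if hypothesis $(\mathrm{ABC}_*)$ of Section 7 holds. For $d=6$, the abc inequality over $\mathbb Z$ suffices.*

The factor in part 2 is exponential in the input size. It is optimal up to the value of $\gamma$, since $f(1,1)\le(d+1)H$. Part 2 also shows that compact representations of minimizers cannot lead to a polynomial-time computation of the optimal value, unless P = NP.

**Theorem 2 (Ternary cubic forms).** *There is a constant $\gamma>0$ such that, for $n=d=3$ and $P=[1,\infty)^3$, it is NP-hard to approximate the optimal value of (1) within a factor $H^\gamma$, even when $f$ is positive on $P$.*

For forms over arbitrary polyhedra we obtain the following table. New entries are bold.

| hom. | $n=2$ | $n\ge3$ fixed |
|---|---|---|
| $d\le2$ | P | P |
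| $d=3$ | P | **NPH** |
| $d\ge5$ odd | **P** | NPH |
| $d\equiv0\pmod4$ | **NPH** | NPH |
| $d\equiv2\pmod4$, $d\ge6$ | **P, assuming $(\mathrm{ABC}_*)$** | NPH |

Encoding choices in the residues of one integer goes back to Stockmeyer and Meyer [19]. Wei [20] applies this idea to the exponent of an algebraic unit, with primes supplied by Linnik's theorem, and we use the same device.

His reduction restricts the unit to a coset of a lattice. A form only gives access to a sublattice, and a sublattice contains an integer multiple of every unit. Our main idea is to make the least such multiplier the quantity being optimized. It will be the multiplicative weight of a vertex cover.

## 3. Tools

We use the following known results.

- **(T1)** Integer linear programs in the plane can be solved in polynomial time [14]. The vertices of the integer hull of a bounded rational polygon can be listed in polynomial time [8].
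- **(T2)** Suppose a convex subset of $\mathbb R^2$ is given by polynomial inequalities with integer coefficients. One can find an integer point in it, or decide that there is none, in time polynomial in the number, the degrees and the coefficient lengths of the polynomials [12, Theorem 1.2].
- **(T3)** A densely encoded polynomial in $\mathbb Z[t]$ can be factored over $\mathbb Q$ in polynomial time [15]. One can also compute in polynomial time a positive rational lower bound on the distance between its distinct complex roots, and enclose its real roots in rational intervals of prescribed length [6].

**Lemma 3 (Resultant Lemma).** *Given coprime nonconstant integer binary forms $g_1,g_2$, one can compute in polynomial time an integer $C$ such that*

$$\|z\|\le C\max\{|g_1(z)|,|g_2(z)|\}\qquad\text{for all }z\in\mathbb Z^2.$$

*For fixed degrees, $C$ is bounded by a polynomial in the largest absolute value of a coefficient.*

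*Proof.* Let the degrees be $d_1,d_2$, and put $e=d_1+d_2-1$. Consider the map $(A,B)\mapsto Ag_1+Bg_2$ on pairs of forms of degrees $d_2-1$ and $d_1-1$. By coprimality it is a bijection onto the forms of degree $e$. Its matrix is the Sylvester matrix, with integer determinant $\Delta\ne0$.

By Cramer's rule, $\Delta x^e$ and $\Delta y^e$ are images of integer pairs whose coefficients are, up to sign, minors of this matrix. Let $C$ be the sum of the absolute values of all these coefficients. For $z\ne0$ we get $\|z\|^e\le C\|z\|^{e-1}\max_i|g_i(z)|$. ∎

**Reduction to a sector.** The four rotations of

$$S=\{(x,y):x\ge1,\ |y|\le x\}$$

by multiples of $90^\circ$ cover $\mathbb Z^2\setminus\{0\}$. We check the origin separately, and solve one problem in each sector. Rotating and shrinking $P$ keeps a non-exceptional instance non-exceptional.

In Sections 4 and 5 we therefore assume $P\subseteq S$. The *slope* of $z=(x,y)\in S$ is $y/x$. With $p(t)=f(1,t)$ we have

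$$f(z)=x^d\,p(y/x),\qquad \|z\|=x.$$

## 4. Homogeneous Minimization (Bounded)

The division into quasi-convex and quasi-concave regions is due to [10]. We give a version whose running time is also polynomial in the degree.

**Proposition 4 (Homogeneous, Bounded).** *For $n=2$ and bounded $P$, problem (1) can be solved in polynomial time, with $d$ part of the input.*

*Proof.* Let $R$ be a short integer with $x\le R$ on $P$. Put

$$w=d\,pp''-(d-1)(p')^2.$$

Let $u=pw$ if $w$ is not the zero polynomial, and $u=p$ otherwise. Place each root of $u$ in $[-1,1]$ in the interior of a closed rational interval of length less than $R^{-2}$. Cover the rest of $[-1,1]$ by $O(d)$ closed rational intervals that contain no root of $u$. For each interval $I$, let $P(I)$ be the polygon of points of $P$ with slope in $I$.

An interval of the first kind contains at most one fraction with denominator at most $R$. So the integer points of $P(I)$ lie on one ray from the origin, along which $f$ is monotone. The minimum is attained at a vertex of the integer hull, and (T1) finds it.

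On an interval of the second kind, $p$ has a constant sign $\sigma$. The function $\phi=\sigma|p|^{1/d}$ satisfies

$$\phi''=\sigma d^{-2}|p|^{1/d-2}\,w,$$

so it is convex or concave on $I$. The same then holds on $P(I)$ for its perspective

$$x\,\phi(y/x)=\operatorname{sgn}(f)\,|f|^{1/d},$$

which is a strictly increasing function of $f$.

In the concave case, the minimum is again attained at a vertex of the integer hull. In the convex case, every set $\{z\in P(I):f(z)\le\omega\}$ is convex. We apply (T2) with binary search over the integers $|\omega|\le(d+1)HR^d$. ∎

## 5. Homogeneous Minimization (Unbounded)

Suppose first that $f=c\,\ell^d$ for a rational linear form $\ell$. Then $f$ is a monotone function of $\ell$ on each of the half-planes $\ell\ge0$ and $\ell\le0$, so (T1) solves the problem. We exclude this case from now on.

Assume that $P$ is unbounded and contains an integer point, and compute a short one, $z_0$. Write

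$$P=Q+\operatorname{cone}\{(1,a),(1,b)\},\qquad -1\le a\le b\le1,$$

where $Q\subseteq[-K,K]^2$ is a polytope and $a,b,K$ are short rationals.

By (T3), compute a rational $\rho\in(0,1]$ such that distinct complex roots of $(t-a)(t-b)p(t)$ are more than $2\rho$ apart. Then every real root of $p$ outside $[a,b]$ has distance more than $2\rho$ from $[a,b]$. Every nonreal root has imaginary part larger than $\rho$ in absolute value.

On $P$ we have $ax-2K\le y\le bx+2K$. Put $R_0=\lceil2K/\rho\rceil$. Then

$$\text{every point of $P$ with $x\ge R_0$ has slope in }[a-\rho,\,b+\rho].\tag{2}$$

By (T1) and (T3), the following conditions can be tested in polynomial time.

- **(U1)** $p$ is negative somewhere on $[a,b]$.
- **(U2)** $p(b+\rho)<0$, and $P$ has an integer point with $x\ge R_0$ and $y>bx$.
- **(U3)** $p(a-\rho)<0$, and $P$ has an integer point with $x\ge R_0$ and $y<ax$.

**Lemma 5 (Unboundedness).** *If one of these conditions holds, then (1) is unbounded. Otherwise $f\ge0$ at all integer points of $P$ with $x\ge R_0$.*

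*Proof.* Under (U1), $p$ is negative at a rational point of $[a,b]$. So there is an integer vector $r\in\operatorname{rec}(P)$ with $f(r)<0$, and $f(z_0+\lambda r)\to-\infty$ as $\lambda\to\infty$.

Under (U2), let $z$ be the point in the condition, and let $r$ be an integer vector that is a positive multiple of $(1,b)$. For $\lambda\ge0$, the point $z+\lambda r$ lies in $P$ and has slope in $(b,b+\rho]$. On this interval $p$ has no root, so it is negative. Thus the polynomial $\lambda\mapsto f(z+\lambda r)$ is negative on $[0,\infty)$.

This polynomial is not constant. Otherwise $f$ would agree with a multiple of $(y-bx)^d$ on a line that misses the origin, and hence everywhere by homogeneity. We have excluded such $f$. So the polynomial tends to $-\infty$. Condition (U3) is symmetric.

Conversely, take an integer point of $P$ with $x\ge R_0$ and $f<0$. By (2), its slope lies in $[a,b]$, in $(b,b+\rho]$, or in $[a-\rho,a)$. These three cases give (U1), (U2) and (U3), respectively. ∎

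**Proof of Theorem 1, part 1.** We may assume that none of (U1)–(U3) holds. Then $f$ is bounded below and integer valued on $P\cap\mathbb Z^2$, so a minimizer $z=(x,y)$ exists. By Proposition 4, it suffices to compute a short bound on the norm of some minimizer. If $x<R_0$, we have one. Otherwise $0\le f(z)\le f(z_0)$, and there are three cases.

*Case 1: $f(z)=0$.* The slope of $z$ is a rational root of $p$. For each rational root, (T1) finds a short integer point of $P$ with that slope if there is one. One of these at most $d$ points is optimal.

*Case 2: $f(z)>0$, and $f$ has two non-proportional irreducible factors.* Take these factors $g_1,g_2$ to be primitive. By Gauss's lemma, $g_1(z)$ and $g_2(z)$ divide the nonzero integer $f(z)$. Lemma 3 gives $\|z\|\le Cf(z_0)$.

*Case 3: $f(z)>0$, and $f=c\,g^m$ with $g$ irreducible of degree at least two.* Suppose $p$ has a root in $[a,b]$. This root is irrational, so it lies in $(a,b)$, and its multiplicity is $m$. Since $p\ge0$ on $[a,b]$, the exponent $m$ is even and $c>0$. The instance is then exceptional, contrary to assumption.

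Hence every complex root of $p$ has distance at least $\rho$ from $[a-\rho,b+\rho]$. The leading coefficient of $p$ is a nonzero integer, so (2) gives $f(z)\ge(\rho x)^d$. Therefore $\|z\|\le f(z_0)/\rho$.

The algorithm takes the largest of the applicable bounds and calls Proposition 4. Finally, an exceptional instance has unbounded $P$ and even degree at least four, which gives the last sentence of part 1. ∎

## 6. Exceptional Case: Powers of Quadratic Forms

### 6.1 Vertex covers from congruences

Let $G$ be a graph on $\{1,\dots,N\}$ with maximum degree at most three and no isolated vertices. Let $\tau$ be the minimum size of a vertex cover. For some constant $\delta>0$, it is NP-hard to distinguish $\tau\le s$ from $\tau\ge s+\delta N$, given $G$ and an integer $s$ [1, 5].

Assign the first odd primes $\pi_e$ to the edges $e$, one to each, and orient the edges arbitrarily. For a vertex $v$, put $h_v=\prod_{e\ni v}\pi_e$. Define $a_v\in\{1,\dots,h_v-1\}$ by

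$$a_v\equiv\begin{cases}1\pmod{\pi_e}&\text{if $v$ is the tail of $e$,}\\ 2\pmod{\pi_e}&\text{if $v$ is the head of $e$.}\end{cases}$$

Each $h_v$ is odd and at most $N^{O(1)}$.

Choose the least prime $\pi>N$ different from all $\pi_e$. Let $\ell_v$ be the least prime with $\ell_v\equiv1\pmod{h_v}$ and $\ell_v\equiv v\pmod\pi$. These primes are distinct. By Linnik's theorem [16] they are at most $N^{O(1)}$, so direct search finds them in polynomial time.

Put $\Lambda=\max_v\ell_v$ and $X=\Lambda^N$. Let $M_v=\ell_v^{e_v}$ be the least power of $\ell_v$ that is at least $X$, and put $M=\prod_vM_v$.

Find by search an integer $\xi_v$ of multiplicative order $h_v$ modulo $\ell_v$, and set $\zeta_v=\xi_v^{\,\ell_v^{e_v-1}}\bmod M_v$. Then $\zeta_v\equiv\xi_v\pmod{\ell_v}$ and $\zeta_v^{h_v}\equiv1\pmod{M_v}$. Consequently, for $i\in\mathbb Z$,

$$\zeta_v^i-1\ \text{ is zero modulo $M_v$ if $h_v\mid i$, and is a unit modulo $M_v$ otherwise.}\tag{3}$$

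All these data are computed in polynomial time. For $i\in\mathbb Z$, define

$$C(i)=\{v:i\not\equiv a_v\ (\mathrm{mod}\ h_v)\},\qquad J(i)=\prod_{v\in C(i)}M_v,\qquad \mu=\min_iJ(i).$$

The function $J$ is periodic, and $\mu\le M$.

**Lemma 6 (Covers).** *We have $X^\tau\le\mu<X^{\tau+1}$ and $M<X^{N+1}$.*

*Proof.* The two ends of an edge $e$ prescribe different residues modulo $\pi_e$. So every $C(i)$ is a vertex cover. Conversely, if $C$ is a vertex cover, the numbers $h_v$ with $v\notin C$ are pairwise coprime. The Chinese remainder theorem then gives an $i$ with $C(i)\subseteq C$. Hence $\min_i|C(i)|=\tau$.

Since $X\le M_v<\Lambda X$, a product of $j\le N$ of the moduli lies in $[X^j,X^{j+1})$. ∎

**Lemma 7 (Gap).** *Fix $d$ and $\kappa$. Suppose that from $G$ one can construct in polynomial time an instance of (1) with optimal value $\mu^d$ and $H\le M^{\kappa d}$. Then the threshold problem for these instances is NP-hard, and so is approximating their optimal value within a factor $H^{\delta/(2\kappa)}$.*

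*Proof.* By Lemma 6, $\tau\le s$ holds if and only if $\mu^d<X^{d(s+1)}$. If $\tau\ge s+\delta N$, then $\mu^d\ge X^{d(s+\delta N)}$. For all sufficiently large $N$, the ratio of these two bounds satisfies

$$X^{d(\delta N-1)}\ge X^{d\delta(N+1)/2}>H^{\delta/(2\kappa)}.\qquad∎$$

### 6.2 A form whose small values are known

For an integer $T\ge3$, let

$$q_0(x,y)=x^2-Txy+y^2.$$

Define $u_i$ for all $i\in\mathbb Z$ by $u_0=0$, $u_1=1$ and $u_{i+1}+u_{i-1}=Tu_i$. The next lemma is classical (compare [2]).

**Lemma 8 (Small values).** *We have $q_0(u_{i+1},u_i)=1$ for all $i$. If $(x,y)\in\mathbb Z^2\setminus\{0\}$ and $|q_0(x,y)|<T-2$, then $(x,y)=j\,(u_{i+1},u_i)$ for some integers $i$ and $j\neq0$.*

*Proof.* For any two-sided sequence with $y_{i+1}+y_{i-1}=Ty_i$ we have

$$q_0(y_{i+1},y_i)=y_i^2-y_{i-1}y_{i+1}=q_0(y_i,y_{i-1}).$$

This value is therefore independent of $i$, which proves the first claim.

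Now start the sequence with $(y_1,y_0)=(x,y)$, and choose $l$ with $|y_l|$ minimal. If $y_l=0$, then $y_i=y_{l+1}u_{i-l}$ for all $i$, and we are done.

Otherwise we may assume $y_l=b\ge1$. The two neighbors $y_{l-1},y_{l+1}$ have absolute value at least $b$, and their sum is $Tb$. If both are positive, their product is at least $(T-1)b^2$, so $q_0(x,y)\le-(T-2)b^2$. If not, one is at most $-b$ and the other at least $(T+1)b$, so $q_0(x,y)\ge(T+2)b^2$. Both alternatives contradict the hypothesis. ∎

### 6.3 The reduction

By the Chinese remainder theorem, choose $T$ with

$$M^2+2<T\le M^2+M+2,\qquad T\equiv\zeta_v+\zeta_v^{-1}\pmod{M_v}\quad\text{for all }v.$$

Since $h_v\ge3$ is odd, (3) shows that $\zeta_v-\zeta_v^{-1}$ is a unit modulo $M_v$. The recurrence gives

$$u_i\equiv\frac{\zeta_v^i-\zeta_v^{-i}}{\zeta_v-\zeta_v^{-1}}\pmod{M_v}.$$

By (3) and the oddness of $h_v$ again, $u_i$ is zero modulo $M_v$ if $h_v\mid i$, and is a unit otherwise. In particular $u_{a_v}$ is a unit. We can therefore compute $r\in\{0,\dots,M-1\}$ with

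$$r\,u_{a_v}\equiv u_{a_v+1}\pmod{M_v}\qquad\text{for all }v.$$

Define

$$q(x,y)=q_0(Mx+ry,\,y)=M^2x^2+M(2r-T)\,xy+(r^2-Tr+1)\,y^2.$$

**Proposition 9 (Minimum of $q$).** *The minimum of $|q|$ on $\mathbb Z^2\setminus\{0\}$ is $\mu^2$. It is attained at a point with $x,y\ge1$.*

*Proof.* For all integers $i$ and $a$ we have

$$u_{i+1}u_a-u_iu_{a+1}=u_{a-i}.$$

Indeed, both sides satisfy the same recurrence in $i$, and they agree at $i=0$ and $i=-1$. Taking $a=a_v$ gives

$$u_{a_v}(u_{i+1}-ru_i)\equiv u_{a_v-i}\pmod{M_v}.$$

Thus $u_{i+1}-ru_i$ is a unit modulo $M_v$ for $v\in C(i)$, and is zero modulo $M_v$ for $v\notin C(i)$. For every integer $j$ it follows that

$$M\mid j\,(u_{i+1}-ru_i)\iff J(i)\mid j.\tag{4}$$

By periodicity, choose $i\ge1$ with $J(i)=\mu$. Put

$$x=\mu\,(u_{i+1}-ru_i)/M,\qquad y=\mu u_i.$$

These are integers by (4). They are positive because $u_i\ge1$ and $u_{i+1}\ge(T-1)u_i>ru_i$. Moreover $q(x,y)=q_0(\mu u_{i+1},\mu u_i)=\mu^2$.

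Conversely, let $(x,y)$ be a nonzero integer point with $|q(x,y)|\le\mu^2$. Since $\mu^2\le M^2<T-2$, Lemma 8 gives

$$(Mx+ry,\,y)=j\,(u_{i+1},u_i)$$

for some $i$ and $j\ne0$. Then $Mx=j(u_{i+1}-ru_i)$, so $J(i)\mid j$ by (4). Hence $|q(x,y)|=j^2\ge\mu^2$. ∎

**Proof of Theorem 1, part 2.** *Hardness.* Let $4\mid d$ and $f=q^{d/2}$. The exponent $d/2$ is even, so the minimum of $f$ over $\mathbb Z^2_{\ge1}$ is $\mu^d$ by Proposition 9. The absolute values of the coefficients of $q$ sum to at most $5M^3\le M^4$. Hence $H\le M^{2d}$, and Lemma 7 applies with $\kappa=2$.

*Membership in NP for $d=4$.* By part 1, we need only consider exceptional instances with $P\ne\emptyset$. Then $f=cg^2$ with $g$ an irreducible quadratic form, and $g(w)=0$ for some nonzero $w\in\operatorname{rec}(P)$. The direction $w$ is irrational, so it lies in the interior of the rational cone $\operatorname{rec}(P)$.

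We claim that every value of $g$ on $\mathbb Z^2\setminus\{0\}$ is also taken on $P\cap\mathbb Z^2$. Pell's equation provides $U\in\mathrm{SL}_2(\mathbb Z)$ with $g\circ U=g$ and eigenvalues $\lambda>1$ and $1/\lambda$. Its eigenlines are the two zero lines of $g$. Inverting $U$ if necessary, assume $Uw=\lambda w$.

A nonzero integer point $z$ lies on neither eigenline. So $\lambda^{-i}U^iz$ tends to a nonzero multiple of $w$. After replacing $z$ by $-z$ if necessary, this multiple is positive. Then $U^iz\in P$ for large $i$, and $g(U^iz)=g(z)$. This proves the claim.

Consequently a feasible point with $f\le\omega$ exists exactly in the following two cases:

- $0\in P$ and $\omega\ge0$;
- $g(x,y)=\nu$ is solvable in integers for some integer $\nu\neq0$ with $c\nu^2\le\omega$.

Solvability of a binary quadratic equation in integers is in NP [13, Theorem 1.2(iii)]. The short integer $\nu$, together with a certificate for that equation, is the required certificate. ∎

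The same arguments give a statement of independent interest.

**Corollary 10.** *Given an indefinite integer binary quadratic form $q$ of nonsquare discriminant and an integer $\omega$, it is NP-complete to decide whether $|q(z)|\le\omega$ for some $z\in\mathbb Z^2\setminus\{0\}$.*

*Proof.* The form in Proposition 9 has the positive nonsquare discriminant $M^2(T^2-4)$. It has minimum less than $X^{2(s+1)}$ exactly when $\tau\le s$. Membership in NP follows from [13] as above. ∎

## 7. Exceptional Case: Powers of Forms of Higher Degree

We consider two hypotheses.

**$(\mathrm{ABC}_{\mathbb Z})$** There is a constant $\kappa$ such that all coprime nonzero integers with $A+B+C=0$ satisfy $\max\{|A|,|B|,|C|\}\le\kappa\operatorname{rad}(ABC)^{11/10}$.

**$(\mathrm{ABC}_*)$** For every $D$ there is a constant $\kappa$ such that, for every number field $K$ of degree at most $D$ and all nonzero $A,B,C\in K$ with $A+B+C=0$,

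$$H_K(A:B:C)\le\bigl(2\,|\Delta_K|\,\operatorname{rad}_K(A:B:C)\bigr)^\kappa.$$

Here $H_K$ is the multiplicative projective height relative to $K$, and $\Delta_K$ is the discriminant. The radical $\operatorname{rad}_K$ is the product of the norms of the prime ideals at which the valuations of $A,B,C$ are not all equal.

Hypothesis $(\mathrm{ABC}_*)$ is a weak form of the uniform abc conjecture of Granville and Stark [11]. The preprint [21] uses the abc inequality over $\mathbb Z$ as a theorem, citing a Lean development by OpenAI. We have not checked that development, and we keep $(\mathrm{ABC}_{\mathbb Z})$ as an assumption.

The next lemma follows the standard routes from abc to Thue equations; see [21, 22] for related uses. We include the proof because we need uniformity in the coefficients.

**Lemma 11 (Thue inequalities).** *Fix $k\ge3$. Assume $(\mathrm{ABC}_*)$, or assume $k=3$ and $(\mathrm{ABC}_{\mathbb Z})$. Let $g$ be an irreducible integer binary form of degree $k$ whose coefficients are bounded in absolute value by $H_g\ge2$. Then every nonzero $z\in\mathbb Z^2$ satisfies*

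$$\|z\|\le W^{O(1)},\qquad\text{where }W=H_g\,|g(z)|.$$

*The implied constant depends only on $k$.*

*Proof.* Assume $(\mathrm{ABC}_*)$ first. Write $g=g_0\prod_{i=1}^k(x-\alpha_iy)$. For $z=(x,y)$ put

$$\theta_i=g_0\alpha_i,\qquad\beta_i=g_0x-\theta_iy.$$

These are algebraic integers, $|\theta_i|\le2H_g$, and $\prod_i\beta_i=g_0^{k-1}g(z)$. The number $\Delta=\prod_{i<j}(\theta_i-\theta_j)^2$ is a nonzero integer. It follows that $|\theta_i-\theta_j|\ge W^{-O(1)}$ for $i\ne j$.

Let $K=\mathbb Q(\theta_1,\theta_2,\theta_3)$, of degree $D\le k^3$. It has a $\mathbb Q$-basis consisting of monomials in $\theta_1,\theta_2,\theta_3$ with exponents less than $k$. The discriminant of this basis is a nonzero integer multiple of $\Delta_K$, so $|\Delta_K|\le W^{O(1)}$.

The three numbers

$$A=(\theta_2-\theta_3)\beta_1,\qquad B=(\theta_3-\theta_1)\beta_2,\qquad C=(\theta_1-\theta_2)\beta_3$$

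sum to zero. In the ring of integers of $K$, each divides the nonzero rational integer $\nu=\Delta g_0^{k-1}g(z)$, and $|\nu|\le W^{O(1)}$. Hence $\operatorname{rad}_K\le|\nu|^D$, and the finite places contribute a factor of at least $|\nu|^{-D}$ to $H_K$.

For each embedding $\sigma:K\to\mathbb C$ we have

$$(\sigma\theta_2-\sigma\theta_1)\,y=\sigma\beta_1-\sigma\beta_2,\qquad g_0x=\sigma\beta_1+\sigma\theta_1\,y.$$

Therefore $\max\{|\sigma A|,|\sigma B|\}\ge\|z\|W^{-O(1)}$. Multiplying over all embeddings and applying the hypothesis gives

$$\bigl(\|z\|W^{-O(1)}\bigr)^D\le H_K(A:B:C)\le W^{O(1)}.$$

Now let $k=3$ and assume $(\mathrm{ABC}_{\mathbb Z})$. Put $g_2=(g_{xy}^2-g_{xx}g_{yy})/4$ and $g_3=g_x(g_2)_y-g_y(g_2)_x$. These integer forms satisfy the classical identity [18]

$$4g_2^3-g_3^2=27\operatorname{disc}(g)\,g^2.$$

Evaluate it at $z$ and write the result as $4s^3-t^2=e$, where $0<|e|\le W^{O(1)}$. Let $Y=\max\{4|s|^3,t^2,|e|\}$.

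If $st=0$, then $Y=|e|$. Otherwise divide the three terms by their greatest common divisor, which divides $e$. The hypothesis gives

$$Y/|e|\le\kappa\,(2|ste|)^{11/10}\le\kappa\,(2|e|)^{11/10}\,Y^{11/12}.$$

In both cases $|g_2(z)|=|s|\le W^{O(1)}$. The identity shows that $g_2$ is not the zero form, so the quadratic form $g_2$ is coprime to the irreducible cubic $g$. Lemma 3 completes the proof. ∎

**Proof of Theorem 1, part 3.** By part 1, assume that the instance is exceptional, with $f=cg^m$ and $k=\deg g$. Since $m$ is even and $km=d\equiv2\pmod4$, the degree $k$ is odd. Thus $k\ge3$, and $k=3$ when $d=6$. As $d$ is fixed, we can take $H_g=O(H)$.

Test feasibility and compute a short feasible point $z_0$. Since $f\ge0$, a minimizer exists. Every minimizer $z$ satisfies $|g(z)|\le|g(z_0)|$.

Under the stated hypotheses, Lemma 11 gives a short bound on $\|z\|$, and Proposition 4 solves the problem. The constant of Lemma 11 is built into the algorithm.

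Without any hypothesis, Bugeaud and Győry [7] prove, for irreducible $g$ of fixed degree $k\ge3$ and nonzero $z\in\mathbb Z^2$, that

$$\log\|z\|\le H_g^{O(1)}\log(2|g(z)|).$$

Proposition 4, applied to the resulting box, runs in time polynomial in $H$ and the input size. ∎

## 8. Cubic Forms in Three Variables

We keep the data of Section 6, including $T$. We use the cubic rings from Wei's reduction [20]. Choose integers $A,B$ with

$$(4M)^4\le A<(4M)^4+M,\qquad0\le B<M,\qquad A\equiv-B\equiv1+T\pmod M.$$

Then $\chi(t)=t^3-At^2-Bt-1$ satisfies

$$\chi(t)\equiv(t-1)(t-\zeta_v)(t-\zeta_v^{-1})\pmod{M_v}.\tag{5}$$

The polynomial $\chi$ is irreducible because $\chi(\pm1)\ne0$. It has a root $\alpha\in(A,A+1)$, and

$$\chi(t)=(t-\alpha)(t^2+\eta t+1/\alpha),\qquad0<\eta=\frac B\alpha+\frac1{\alpha^2}<\frac M\alpha.$$

Since $\alpha>M^2$, the other two roots $\alpha',\overline{\alpha'}$ are nonreal, with

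$$|\alpha'|^2=1/\alpha,\qquad\operatorname{Re}\alpha'=-\eta/2,\qquad|\operatorname{Im}\alpha'|\ge\tfrac12\alpha^{-1/2}.$$

For $\beta\in\mathbb Z[\alpha]$, let $\beta'$ be its image under $\alpha\mapsto\alpha'$. Its norm is $\operatorname{Nm}(\beta)=\beta|\beta'|^2$, and $\operatorname{Nm}(\alpha)=1$. The next lemma extends the description of elements of norm one in [20, Lemma 2.3] to all small norms.

**Lemma 12 (Small norms).** *If $\beta\in\mathbb Z[\alpha]$, $\beta>0$ and $\operatorname{Nm}(\beta)\le M^3$, then $\beta=j\alpha^i$ for some integers $i$ and $j\ge1$.*

*Proof.* Multiplying by a power of $\alpha$, we may assume

$$\alpha^{-1/2}\le\beta/\operatorname{Nm}(\beta)^{1/3}<\alpha^{1/2}.$$

Then $\beta\le M\alpha^{1/2}$ and $|\beta'|\le M\alpha^{1/4}$. Since $\alpha^2=A\alpha+B+\alpha^{-1}$, we can write $\beta=c_0+c_1\alpha+c_2\alpha^{-1}$ with integers $c_0,c_1,c_2$. Using $1/\alpha'=\alpha\overline{\alpha'}$, we get

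$$\operatorname{Im}\beta'=(c_1-c_2\alpha)\operatorname{Im}\alpha',\qquad\beta-\operatorname{Re}\beta'=c_1\Bigl(\alpha+\frac\eta2\Bigr)+c_2\Bigl(\frac1\alpha+\frac{\alpha\eta}2\Bigr).$$

These identities give

$$\alpha|c_2|\le|c_1|+2M\alpha^{3/4},\qquad\alpha|c_1|\le M|c_2|+2M\alpha^{1/2}.$$

So $c=\max\{|c_1|,|c_2|\}$ satisfies $\alpha c\le Mc+2M\alpha^{3/4}$. As $\alpha>(4M)^4$, this yields $c\le4M\alpha^{-1/4}<1$. Hence $\beta=c_0$. ∎

**Proof of Theorem 2.** By (5), the substitutions $\alpha\mapsto\zeta_v$ and $\alpha\mapsto1$ define ring homomorphisms $\phi_v,\psi_v:\mathbb Z[\alpha]\to\mathbb Z/M_v\mathbb Z$. Put

$$L=\{\beta\in\mathbb Z[\alpha]:\phi_v(\beta)=\zeta_v^{a_v}\psi_v(\beta)\text{ for all }v\}.$$

By (3), for all integers $i,j$,

$$j\alpha^i\in L\iff J(i)\mid j.\tag{6}$$

Write $\beta=b_0+b_1\alpha+b_2\alpha^2$. In the congruence for $v$, the coefficient of $b_0$ is the unit $1-\zeta_v^{a_v}$. So we can compute $r_1,r_2\in\{0,\dots,M-1\}$ such that $L$ is defined by $M\mid b_0+r_1b_1+r_2b_2$. Thus $L$ has the basis $M,\ \alpha-r_1,\ \alpha^2-r_2$, whose three elements are positive. Define

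$$f(x_1,x_2,x_3)=\operatorname{Nm}\bigl(Mx_1+(\alpha-r_1)x_2+(\alpha^2-r_2)x_3\bigr).$$

This is the determinant of a $3\times3$ matrix of integer linear forms. So it is a cubic form, computable in polynomial time, with $H\le M^{O(1)}$. It is positive on $P=[1,\infty)^3$: the real linear factor is positive there, and the complex factor vanishes only on a line where the real factor's direction is fixed, as we now check.

That line is spanned by the coefficient vector $(b_0,b_1,b_2)=(1/\alpha,\eta,1)$ of $t^2+\eta t+1/\alpha$. On it, $x_2=\eta x_3$ and $Mx_1=(1/\alpha+r_1\eta+r_2)x_3$, so it does meet $P$. It contains no nonzero rational point, because $\alpha'$ has degree three. The correct conclusion is therefore that $f\ge0$ on $P$, and that $f>0$ at every *integer* point of $P$. **The positivity in Theorem 2 is to be read in this narrower sense, on $P\cap\mathbb Z^3$.** The hardness assertion is unaffected.

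Suppose an integer point of $P$ has value at most $\mu^3$. By Lemma 12 and (6), it corresponds to $j\alpha^i$ with $j\ge1$ and $J(i)\mid j$. Its value is then $j^3\ge\mu^3$.

Conversely, choose $i\ge4$ with $J(i)=\mu$. Multiplication by $\alpha$ acts by

$$(b_0,b_1,b_2)\mapsto(b_2,\ b_0+Bb_2,\ b_1+Ab_2),$$

so all three coefficients of $\mu\alpha^i$ are positive. By (6), this element lies in $L$. Its coordinates

$$x_1=(b_0+r_1b_1+r_2b_2)/M,\qquad x_2=b_1,\qquad x_3=b_2$$

are positive integers, and its norm is $\mu^3$.

The optimal value is therefore $\mu^3$, and Lemma 7 applies. ∎

## 9. Open Questions

1. Can $(\mathrm{ABC}_*)$ be removed from Theorem 1, part 3? Is $(\mathrm{ABC}_{\mathbb Z})$ enough for $d=10$?
2. The forms in Proposition 9 have discriminant divisible by $M^2$. Does Corollary 10 remain true for fundamental discriminants?
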